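# Total Feature Dropout: A Sharp Budget for Collapsing Every Contrastive Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must an augmentation be before it can erase everything an encoder sees? Viewmaker networks perturb inputs within an $L_1$ budget, and have been observed to drop out individual features. We find the budget at which they can drop out all features at once, by sending almost every input to the same embedding. For $n$ i.i.d. features of variance $\sigma^2$ and encoders of width $k\ll n$, this budget is $(1+o(1))\,\sigma\sqrt{2nk/\pi}$. It suffices against every continuous encoder, it is necessary against average pooling, and it depends on the feature distribution only through its variance. The result rests on a new waist inequality for arbitrary product measures, including discrete ones. It also gives a sharp threshold for the viewmaker objective. Just above this budget, the max–min contrastive loss tends to zero while the min–max loss tends to chance, so the game has no approximate equilibrium.

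## 1 Introduction

Contrastive learning trains an encoder to match two views of an input. Viewmaker networks (Tamkin et al., 2021) learn these views adversarially, subject to an $L_1$ bound that is meant to keep the matching task solvable.

Tamkin et al. (2022) make two observations about views. One is that augmentations can *collide*: repeated brightness shifts, for example, send all images to the same image. The other is that viewmakers perform *feature dropout*, obscuring a feature such as an overlaid digit, which may help the encoder learn other features. Together these raise a question. A small budget rules out collisions in pixel space, but the loss sees only embeddings. When can a single bounded augmentation make almost all *embeddings* collide?

We answer this question for independent features. We first prove a **waist inequality for arbitrary product measures**: every continuous map into $\mathbb R^k$ has a fiber within expected $L_1$ distance $3\sqrt{kv}$ of the input, where $v$ is the total variance. The closest earlier inequalities, starting with Gromov's (2003), require spherical, Gaussian or log-concave data. Ours needs no density, convexity or connected support.

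We then identify the **sharp constant**. For every i.i.d. scalar distribution with finite variance, no encoder resists collapse asymptotically better than average pooling, whatever its depth or Lipschitz constant.

Finally, we show that above this budget the **order of play** decides the viewmaker game. We also determine how many features an encoder must read to beat chance against every viewmaker.

## 2 A single augmentation can cause a collision

Three examples show what is at stake. Let the input consist of $n$ fair bits, and let views lie in $[0,1]^n$.

First, suppose the encoder outputs $k$ of the pixels. Setting those pixels to zero gives every input the same embedding, at an average $L_1$ cost of $k/2$.

Second, suppose the encoder splits the pixels into $k$ equal blocks and outputs the block sums. Each sum fluctuates by order $\sqrt{n/k}$, so moving all of them to a fixed value costs about $\sqrt{nk/(2\pi)}$. Reading more features has made the encoder harder to collapse.

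Third, nonlinearity can help a great deal in other norms. Let $f(x)=\sum_i\phi(x_i)$, where $\phi:[0,1]\to[0,1]$ is continuous, equals $0$ on $[0,1/3]$ and equals $1$ on $[2/3,1]$. To reach any fixed output, a typical input must have order $\sqrt n$ pixels moved by at least $1/3$. The Euclidean cost is of order $n^{1/4}$, compared with $O(1)$ for the plain sum.

We show that no such gain is possible in $L_1$. The third example also shows that this cannot be deduced from a Euclidean waist inequality and Cauchy–Schwarz, which would give $n^{3/4}$ at best where the truth is $n^{1/2}$.

## 3 Theoretical Analysis of Collisions with Independent Features

### 3.1 Data Model and Setting

The input $X=(X_1,\dots,X_n)$ has independent features. Feature $X_i$ lies in a closed convex subset $K_i$ of a finite-dimensional normed space. It may be a pixel, a one-hot class, or a patch with arbitrary internal dependence. We give $K=\prod_iK_i$ the norm $\|x\|=\sum_i\|x_i\|$. With $X'$ an independent copy of $X$, put
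$$\sigma_i^2=\tfrac12\,\mathbb E\|X_i-X_i'\|^2<\infty,\qquad v=\sum_i\sigma_i^2 .$$
For scalar features, $\|\cdot\|$ is the $L_1$ norm and $\sigma_i^2$ is the variance.

An *encoder of width $k$* is any continuous map $f:K\to\mathbb R^k$. Its *collision budget* is
$$w(f)=\inf_{y\in\mathbb R^k}\mathbb E\,\operatorname{dist}\big(X,f^{-1}(y)\big),$$
where the distance to an empty set is infinite. This is the least average perturbation that gives all inputs one embedding. Fibers are subsets of $K$, so clamping is respected.

### 3.2 Main Results

**Theorem 3.1 (Every encoder can be collapsed).** *Every encoder of width $k$ satisfies*
$$w(f)\le3\sqrt{kv}.$$
*If the features are scalars in $[0,1]$, then also*
$$w(f)\le\sqrt{2kv/\pi}+5(k/n)^{1/14}\sqrt{nk}.$$

**Theorem 3.2 (Pooling is optimal).** *Let the features be i.i.d. scalars in a closed interval, with a fixed law of variance $\sigma^2\in(0,\infty)$. As $n/k\to\infty$,*
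$$\sup_f w(f)=(1+o(1))\,\epsilon^*,\qquad \epsilon^*:=\sigma\sqrt{2nk/\pi}.$$
*Summing over $k$ disjoint blocks of size $\lfloor n/k\rfloor$ attains this asymptotically. If the features are Gaussian and $k$ divides $n$, then $\sup_fw(f)=\epsilon^*$ exactly.*

Neither continuity nor independence can simply be dropped. A Borel injection of $K$ into $\mathbb R$ has a collision budget of order $n$. So does the sum of $n$ pixels that all equal one fair bit.

Correlations produced by independent latent factors are allowed, however. Suppose the input is $T(X)$, where $\|T(x)-T(x')\|\le\sum_iL_i\|x_i-x_i'\|$. Applying Theorem 3.1 to $f\circ T$, with rescaled norms, gives the bound $3(k\sum_iL_i^2\sigma_i^2)^{1/2}$.

The proofs are in Appendix A, with an overview in Section A.3.

## 4 The Order of Play Decides the Viewmaker Game

A *viewmaker with budget $\epsilon$* is a Markov kernel $\nu$ that turns $X$ into a view $V\in K$ with $\|V-X\|\le\epsilon$. Let $V_0,V_1$ be conditionally independent views of one input, and let $V_2,\dots,V_m$ be views of fresh inputs. As in the theoretical analysis of Tamkin et al. (2022), we use dot-product scores:
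$$\mathcal L(f,\nu)=\mathbb E\Big[-z_1+\log\sum_{j=1}^me^{z_j}\Big],\qquad z_j=\langle f(V_0),f(V_j)\rangle .$$
A constant encoder achieves the chance level $\log m$.

**Theorem 4.1 (Sharp threshold).** *In the setting of Theorem 3.2, fix $m\ge2$ and $\kappa\in(0,1)$. Let $k\to\infty$ and $n/k\to\infty$.*

- *(a) If $\epsilon\ge(1+\kappa)\epsilon^*$, then $\inf_f\sup_\nu\mathcal L\to\log m$.*
- *(b) If $\epsilon\le(1-\kappa)\epsilon^*$, then $\limsup\,\inf_f\sup_\nu\mathcal L\le\log m-c(\kappa)$ for some $c(\kappa)>0$.*
- *(c) If $\epsilon=o(n)$, then $\sup_\nu\inf_f\mathcal L\to0$.*

Throughout the range $(1+\kappa)\epsilon^*\le\epsilon=o(n)$, the gap between the two orders of play is as large as possible. At every pair $(f,\nu)$, one player can improve by at least $\frac12\log m-o(1)$.

The two orders also treat feature suppression differently. The viewmaker objective is written as a max–min, and the encoder in our proof of (c) nearly solves it while ignoring all but $k$ features. The min–max order rules this out.

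**Corollary 4.2 (Number of features that must be read).** *Take features as in Theorem 3.2, fix $m$ and $\kappa$, and let $k\to\infty$ and $\epsilon/k\to\infty$. Put $d^*=\pi\epsilon^2/(2\sigma^2k)$. Every encoder depending on at most $(1-\kappa)d^*$ features has $\sup_\nu\mathcal L\ge\log m-o(1)$. If $n\ge(1+\kappa)d^*$, some encoder depending on at most $(1+\kappa)d^*$ features keeps $\sup_\nu\mathcal L$ below $\log m$ by a constant.*

An $L_2$ budget creates no such pressure on standard Gaussian data. There, Gromov's theorem says that projection onto $k$ coordinates is already the hardest encoder to collapse.

## 5 Related work

**Waist inequalities.** Gromov (2003) proved that every continuous $f:\mathbb R^n\to\mathbb R^k$ has a fiber whose Euclidean neighborhoods have at least the Gaussian measure of those of a codimension-$k$ subspace. By Cauchy–Schwarz this gives $w(f)\le\sigma\sqrt{nk}$ for Gaussian features, so the order of magnitude in that case is due to Gromov. Klartag (2017), Akopyan et al. (2019) and Akopyan and Karasev (2020) extend the theory to cubes, convex bodies, other norms and anisotropic Gaussians. These results rest on convex partitions obtained from a Borsuk–Ulam theorem, and on log-concavity within the pieces. For $k=1$, the first bound in Theorem 3.1 is classical: take a median and apply the Efron–Stein inequality. To our knowledge, the bound for arbitrary product measures in every codimension is new, as is the sharp $L_1$ constant for general $k$.

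**Localization and min–max methods.** Our proof borrows two ideas. Small mean-zero reweightings come from stochastic localization (Eldan, 2013), which Klartag (2018) used to prove a waist inequality for holomorphic maps. The principle that a $k$-parameter family can be pushed past critical points of index greater than $k$ comes from min–max theory (Lazer and Solimini, 1988).

**Limits of adversarial robustness.** Fawzi et al. (2018), Mahloujifar et al. (2019) and Shafahi et al. (2019) use concentration of measure to show that predicted labels are cheap to change. Jacobsen et al. (2019) exhibit very different inputs with identical logits, and Lui et al. (2018) apply waist inequalities to dimensionality reduction. Pinot et al. (2020) show that an adversarial classification game has no pure equilibrium. We determine the cost of fixing an entire embedding, and the budget at which the min–max loss reaches chance.

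**Feature suppression.** Chen et al. (2021), Robinson et al. (2021) and Tamkin et al. (2022) study how easy features crowd out others. The theorem of Tamkin et al. concerns one gradient step of a linear model under prescribed Gaussian noise. Corollary 4.2 concerns adversarial views and all continuous encoders, but says nothing about training dynamics.

## 6 Discussion and Conclusion

For i.i.d. features, the per-feature budget that can collapse every encoder is $\sigma\sqrt{2k/(\pi n)}$. It grows with the width of the embedding and shrinks with the dimension of the input, which suggests tuning the budget and the width together.

The analysis has several limitations. Natural images have dependent pixels. The collapsing viewmaker comes from a fixed point theorem, and we do not show that gradient descent finds it. Reading a feature does not imply that a linear probe can recover it. Part (a) of Theorem 4.1 holds for any score computed from two embeddings, including cosine similarity, but we prove (b) and (c) only for dot products. Finally, we do not know the best constant in the first bound of Theorem 3.1. The identity map on fair bits shows that it is at least $1$.

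## A Full proofs

### A.1 Notation

Any single function takes a value at least as large as its mean. We measure the price of finding such a point continuously over a $k$-parameter family of functions.

Let $\Delta_k(X)$ be the infimum of all $\Delta$ with the following property. For every compact $Y\subset\mathbb R^k$, and every continuous $F:Y\times K\to\mathbb R$ that is 1-Lipschitz in its second argument, there is a continuous $b:Y\to K$ with
$$F(y,b(y))\ge\mathbb EF(y,X)-\Delta\qquad\text{for all }y\in Y.$$

We write $\lambda_j$ for the $j$th largest eigenvalue. The *index* of a quadratic form is its number of positive eigenvalues.

### A.2 Preliminaries

Besides Brouwer's fixed point theorem and standard limit theorems, we use two published inequalities.

- **Efron–Stein inequality** (Steele, 1986). Let $X^{(i)}$ be $X$ with feature $i$ resampled. Then $\operatorname{Var}F(X)\le\frac12\sum_i\mathbb E(F(X)-F(X^{(i)}))^2$. In particular, $\operatorname{Var}F(X)\le v$ for 1-Lipschitz $F$.
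- **Mean central limit theorem** (Goldstein, 2010). Let $R=\sum_jR_j$ have independent centered summands and variance $s^2>0$. The Wasserstein-1 distance from $R$ to $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_j\mathbb E|R_j|^3$. In particular,
$$\mathbb E|R|\le s\sqrt{2/\pi}+\max_j\|R_j\|_\infty .\tag{1}$$

The next two lemmas are proved in Section A.4.

**Lemma A.1 (Properties of $\Delta_k$).**

1. *Every encoder of width $k$ has $w(f)\le\Delta_k(X)$.*
2. *If $X$ and $\tilde X$ are independent, then $\Delta_k((X,\tilde X))\le\Delta_k(X)+\Delta_k(\tilde X)$.*
3. *If $T:K\to\tilde K$ is $L$-Lipschitz, then $\Delta_k(T(X))\le L\Delta_k(X)$.*
4. *If $X$ and $\tilde X$ both lie in $K$, then $\Delta_k(X)\le\Delta_k(\tilde X)+\mathbb E\|X-\tilde X\|$.*

**Lemma A.2 (Continuous ascent directions).** *Let $Y\subset\mathbb R^k$ be compact. Let the symmetric matrix $Q(y)$ and the vector $g(y)$ be continuous on $Y$, with $\lambda_{k+1}(Q(y))>c$ everywhere. For every $\tau>0$ there is a continuous unit vector field $e$ on $Y$ with $e^\top Qe\ge c$ and $\langle g,e\rangle\ge-\tau$.*

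### A.3 Approach and Lemmas

**Intuition.** We deform the law of $X$ toward a point mass, continuously in $y$, while increasing $\mathbb EF(y,X)-\psi(v)$ for a concave potential $\psi$. If one feature has large variance, shrinking it increases this quantity. Otherwise we reweight the features. The second variation then has more than $k$ positive directions, which is enough to choose one continuously over $k$ parameters. The resulting point $b(y)$ loses about $\psi(v)$ at most against the mean.

**Reduction to finite support.** We prove the bounds of Theorem 3.1 for $\Delta_k(X)$. Replace each $X_i$ by its conditional expectation on a fine finite partition. This stays in $K_i$, does not increase $\sigma_i$, and approximates $X_i$ in mean. By Lemma A.1(4), we may therefore assume that each feature has $N$ atoms. We may also replace $K_i$ by the convex hull of those atoms, which is compact.

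**States.** A *state* $z$ assigns to each feature a probability vector $(p_{ia})_{a\le N}$ and locations $x_{ia}\in K_i$. States form a compact set $M$, and the given law is a state $z_0$. Under $z$, we draw independent indices $a_i\sim p_i$ and set $X_i=x_{ia_i}$. The mean $\bar x$ and the quantities $\sigma_i$ and $v$ are continuous functions of $z$. By Jensen's inequality,
$$\mathbb E\|X_i-\bar x_i\|\le\sqrt2\,\sigma_i.\tag{2}$$

Let $\mathcal H$ be the space of tuples $u=(u_1,\dots,u_n)$, where $u_i$ is a mean-zero function of $a_i$, with squared norm $\sum_i\mathbb Eu_i^2$. For a 1-Lipschitz $F:K\to\mathbb R$ and $q>0$, define the quadratic forms
$$H(u)=\sum_{i\ne j}\mathbb E[F(X)u_iu_j],\qquad D_i(u_i)=-\tfrac12\mathbb E\big[u_iu_i'\|X_i-X_i'\|^2\big],\qquad Q=H+q\sum_iD_i .$$
Primes denote evaluation at an independent copy of $a_i$.

Call a continuous nonincreasing function $C:[0,\infty)\to(0,\infty)$ *admissible* if, for every state with $v>0$ and every 1-Lipschitz $F$, the form $Q$ has index at least $k+1$ whenever
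$$q>C(v)\sqrt{k/v}\qquad\text{and}\qquad q\max_i\sigma_i\le\sqrt2 .$$

**Lemma A.3 (Ascent).** *If $C$ is admissible, then $\Delta_k(X)\le\frac12\int_0^{v(z_0)}C(r)\sqrt{k/r}\,dr$.*

**Lemma A.4 (General index bound).** *The constant function $C\equiv3$ is admissible.*

**Lemma A.5 (Sharp index bound).** *Suppose that every $K_i\subset[0,1]$ and that $\eta:=(k/n)^{1/7}\le1/10$. Put $\gamma=(\sqrt{2/\pi}+2\eta)/(1-2\eta)$. If $v\ge\eta n$ and $q>\gamma\sqrt{k/v}$, then $Q$ has index at least $k+1$.*

We now deduce the theorems from these lemmas.

**Proof of Theorem 3.1.** Lemmas A.3 and A.4 give $\Delta_k(X)\le3\sqrt{kv}$.

For the second bound, note that $v\le n/4$. If $\eta>1/10$, then $3\sqrt{kv}\le5\sqrt{\eta nk}$, and the first bound suffices. Otherwise, let $C$ equal $3$ on $[0,\eta n]$, equal $\gamma$ on $[2\eta n,\infty)$, and be linear in between. This function is admissible by Lemmas A.4 and A.5. Since $\gamma\le\sqrt{2/\pi}+4.5\eta$,
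$$\Delta_k(X)\le\gamma\sqrt{kv}+3\sqrt{2\eta nk}\le\sqrt{2kv/\pi}+5\sqrt{\eta nk}.$$
Lemma A.1(1) transfers both bounds to $w(f)$. ∎

**Proof of Theorem 3.2.** *Upper bound.* Fix a large $R$. Let $U_i$ have the law of $X_i$ conditioned on $|X_i|\le R$, and let $W_i$ have the law of $X_i\mathbf 1\{|X_i|>R\}$, all independent. Then
$$W_i+U_i\,(1-|W_i|/R)_+$$
has the law of $X_i$. This expression, followed by projection onto $K_i$, is a 1-Lipschitz function of $(U_i,2W_i)\in[-R,R]\times\mathbb R$. Lemma A.1 and the two bounds on $\Delta_k$ just proved give
$$\frac{\Delta_k(X)}{\sqrt{nk}}\le\sqrt{\tfrac2\pi\operatorname{Var}U_1}+10R\,(k/n)^{1/14}+6\sqrt{\mathbb E[X_1^2;\,|X_1|>R]} .$$
Letting $n/k\to\infty$ and then $R\to\infty$ gives $\Delta_k(X)\le(1+o(1))\epsilon^*$.

*Lower bound.* Let $\ell=\lfloor n/k\rfloor$, and let $f$ output the block sums $S_1,\dots,S_k$. Then $\operatorname{dist}(X,f^{-1}(y))\ge\sum_j|S_j-y_j|$. The standardized sums converge to $\mathcal N(0,1)$ in Wasserstein-1 distance, so
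$$\inf_t\mathbb E|S_j-t|=(1+o(1))\,\sigma\sqrt{2\ell/\pi}.$$
Hence $w(f)\ge(1-o(1))\epsilon^*$.

*Gaussian features.* When $k$ divides $n$, the lower bound has no error term. For the upper bound, center the features and write each as $J^{-1/2}$ times a sum of $J$ independent copies. This map from $\mathbb R^{nJ}$ to $\mathbb R^n$ is $J^{-1/2}$-Lipschitz in $L_1$. Thus $\Delta_k(X)\le J^{-1/2}(1+o(1))\sigma\sqrt{2nJk/\pi}$, which tends to $\epsilon^*$ as $J\to\infty$. ∎

**Proof of Theorem 4.1.** (a) By Theorem 3.2, for large $n/k$ every encoder has a fiber at mean distance at most $(1+\kappa/2)\epsilon^*$. Distance to this fiber is 1-Lipschitz. By the Efron–Stein and Chebyshev inequalities, it exceeds $\epsilon$ with probability
$$p\le\frac{n\sigma^2}{(\kappa\epsilon^*/2)^2}=\frac{2\pi}{\kappa^2k}.$$

Let $\nu$ send $x$ to its lexicographically first nearest point in the fiber if that point is within budget, and leave $x$ unchanged otherwise. Suppose the anchor's input and $J$ of the $m-1$ negatives are sent to the fiber. Then at least $J+1$ scores equal $z_1$, so the loss is at least
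$$\log(1+J)\ge\frac{J}{m-1}\log m .$$
The loss is always nonnegative, so $\mathcal L(f,\nu)\ge(1-p)^2\log m$. A constant encoder gives the matching upper bound.

(b) Let $Z_j(x)$ be the $j$th block sum of $x-\mathbb EX$, divided by $\sigma\sqrt\ell$. Every view satisfies
$$\frac1k\sum_j|Z_j(V)-Z_j(X)|\le\frac{\epsilon}{k\sigma\sqrt\ell}\le(1-\kappa)\sqrt{2/\pi}+o(1).$$
Let $\phi$ clip to $[-R,R]$, with $R=R(\kappa)$ chosen so that $\mathbb E|\phi(G)|\ge(1-\kappa/2)\sqrt{2/\pi}$ for a standard Gaussian $G$. Since $\phi$ is 1-Lipschitz, the central limit theorem gives, uniformly in $\nu$,
$$\frac1k\sum_j\mathbb E\big[\phi(Z_j(V))\operatorname{sign}Z_j(X)\big]\ge\frac\kappa2\sqrt{2/\pi}-o(1).$$
Also $\mathbb E\operatorname{sign}Z_j(X)\to0$, so the corresponding average covariance is eventually at least $\kappa/3$. By Cauchy–Schwarz,
$$\Gamma:=\frac1k\sum_j\operatorname{Var}\mathbb E[\phi(Z_j(V))\mid X]\ge\kappa^2/9 .$$

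Take $f=\sqrt{\beta/k}\,(\phi\circ Z_j)_{j\le k}$. All scores lie in $[-\beta R^2,\beta R^2]$, and $\mathbb Ez_1-\mathbb Ez_2=\beta\Gamma$. Hoeffding's lemma gives $\log\sum_je^{z_j}\le\log m+\frac1m\sum_jz_j+\beta^2R^4/2$. Therefore
$$\mathcal L(f,\nu)\le\log m-\beta\kappa^2/18+\beta^2R^4/2 .$$
Choosing $\beta=\kappa^2/(18R^4)$ proves (b).

(c) Fix $\beta>0$ and a bounded Lipschitz function $\phi$ with $\mathbb E\phi(X_1)=0$ and $\mathbb E\phi(X_1)^2=1$. Given $\nu$, let $S$ contain the $k$ features with the smallest $\mathbb E|V_i-X_i|$. The average of these $k$ numbers is at most $\epsilon/n$.

Take $f(x)=\sqrt{\beta/k}\,(\phi(x_i))_{i\in S}$. Replacing views by their inputs changes each score by $O(\epsilon/n)$ in mean absolute value. By the law of large numbers, $z_1\to\beta$ and $z_j\to0$ for $j\ge2$, in mean and uniformly in $\nu$. The loss is Lipschitz in the scores, so it tends to $\log(1+(m-1)e^{-\beta})$. Now let $\beta\to\infty$. ∎

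**Proof of Corollary 4.2.** Note that $d^*/k\to\infty$ and $\epsilon=\sigma\sqrt{2d^*k/\pi}$. For the first claim, apply (a) with $\lfloor(1-\kappa)d^*\rfloor$ features, padding with unused ones if necessary. The viewmaker in that proof reads and changes only the features on which $f$ depends. For the second claim, use the encoder from (b) on $\lfloor(1+\kappa)d^*\rfloor$ features. The proof of (b) is unaffected if the viewmaker also sees the remaining features. ∎

### A.4 Proofs of Lemmas

**Proof of Lemma A.1.** (1) Composing $f$ with the coordinatewise arctangent does not change its fibers, so assume $f(K)\subset Y=[-2,2]^k$. For $\Lambda\in\mathbb N$, put
$$F_\Lambda(y,x)=\inf_{x'\in K}\big\{\|x-x'\|+\Lambda|f(x')-y|\big\}.$$
This function is 1-Lipschitz in $x$ and $\Lambda$-Lipschitz in $y$, and it vanishes when $f(x)=y$. Since closed bounded subsets of $K$ are compact, it increases to $\operatorname{dist}(x,f^{-1}(y))$ as $\Lambda\to\infty$.

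Choose a continuous $b$ with $F_\Lambda(y,b(y))\ge\mathbb EF_\Lambda(y,X)-\Delta_k(X)-1/\Lambda$. By Brouwer's theorem, $f\circ b:Y\to Y$ has a fixed point $y_\Lambda$. The left side vanishes there, so
$$\mathbb EF_\Lambda(y_\Lambda,X)\le\Delta_k(X)+1/\Lambda .$$
Let $y$ be a limit point of $(y_\Lambda)$. Monotonicity in $\Lambda$ and continuity in $y$ give $\mathbb EF_{\Lambda_0}(y,X)\le\Delta_k(X)$ for each fixed $\Lambda_0$. Monotone convergence proves the claim.

(2) Apply the definition to $(y,x)\mapsto\mathbb EF(y,x,\tilde X)$ to obtain $b$. Then apply it to $(y,\tilde x)\mapsto F(y,b(y),\tilde x)$.

(3) Apply the definition to $F(y,T(x))/L$, and use $T\circ b$.

(4) The two expectations of $F$ differ by at most $\mathbb E\|X-\tilde X\|$. ∎

**Proof of Lemma A.2.** Choose $\zeta\in(0,\tau/2)$ with $\lambda_{k+1}(Q)\ge c+3\zeta$ on $Y$. Choose Lipschitz approximations $\tilde Q$ (symmetric) and $\tilde g$ within $\zeta$ of $Q$ and $g$, in operator and Euclidean norm. Let $A(y)$ be the positive part of $\tilde Q(y)-(c+\zeta)I$. Taking the positive part is a projection onto a convex cone, so $A$ is Lipschitz. Also $\lambda_{k+1}(A)\ge\zeta$.

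Call a vector $\omega$ with $|\omega|\le\zeta$ *bad* if $A(y)(\tilde g(y)+\omega)=0$ for some $y$. Cover $Y$ by $O(r^{-k})$ balls of radius $r$ centered in $Y$. A bad $\omega$ satisfies $|A(y_0)(\tilde g(y_0)+\omega)|=O(r)$ at some center $y_0$. This confines $k+1$ orthogonal coordinates of $\omega$ to intervals of length $O(r)$. The bad set therefore has volume $O(r^{-k}r^{k+1})$ for every small $r$, and so it is null.

Choose an $\omega$ that is not bad, and let $e$ be the normalization of $A(\tilde g+\omega)$. Since $e$ lies in the range of $A$, we have $e^\top\tilde Qe\ge c+\zeta$, so $e^\top Qe\ge c$. Since $A\succeq0$, we have $\langle\tilde g+\omega,e\rangle\ge0$, so $\langle g,e\rangle\ge-2\zeta$. ∎

**Proof of Lemma A.3.** Fix $Y$ and $F$ as in the definition of $\Delta_k$, and fix $\rho>0$. Define
$$\psi(v)=\frac12\int_0^vC(r)\sqrt{k/r}\,dr+\rho v^{1/4},\qquad\Phi(y,z)=\mathbb E_zF(y,X)-\psi(v(z)).$$
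Then $\psi$ is concave and nonnegative, and $\Phi$ is bounded. For $v>0$, set
$$q=2\psi'(v)=C(v)\sqrt{k/v}+\tfrac\rho2v^{-3/4}.$$
Call a state *balanced* if $v>0$ and $q\max_i\sigma_i\le\sqrt2$. Since $q\max_i\sigma_i\ge\rho v^{-1/4}/(2\sqrt n)$, every balanced state has $v>\delta$ once $\delta>0$ is small enough. Fix such a $\delta$. The balanced states then form a compact set.

*Step 1: two moves.* To *tilt* by $t\in\mathbb R^{nN}$ with $|t|\le1/2$, put $u_i(a)=t_{ia}-\sum_{a'}p_{ia'}t_{ia'}$, and multiply $p_{ia}$ by $1+u_i(a)$. This has the effect
$$\mathbb EF\mapsto\mathbb EF+\sum_i\mathbb E[Fu_i]+\tfrac12H(u)+O(|t|^3),$$
$$\sigma_i^2\mapsto\sigma_i^2+\mathbb E\big[u_i\|X_i-X_i'\|^2\big]-D_i(u_i).$$

To *shrink* by $s\in[0,1]^n$, replace $x_{ia}$ by $(1-s_i)x_{ia}+s_i\bar x_i$. This preserves the mean and multiplies $\sigma_i$ by $1-s_i$. By (2), it lowers $\mathbb EF$ by at most $\sqrt2\sum_is_i\sigma_i$.

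Suppose $v(z)\ge\delta$. Obtain $z^+$ by tilting with $|t|\le h$ and then shrinking with $s_i=O(h^2)$. The tilt changes each $\sigma_i$ by $O(h^{1/2})$. Concavity gives $\psi(v^+)\le\psi(v)+\frac q2(v^+-v)$, so
$$\Phi(y,z^+)-\Phi(y,z)\ge\langle g,t\rangle+\tfrac12Q(t)+\sum_is_i\sigma_i(q\sigma_i-\sqrt2)-O(h^{5/2}).\tag{3}$$
Here $g$ collects the terms linear in $t$, and $Q$ is the form for $F(y,\cdot)$, written in the variable $t$. Both are continuous in $(y,z)$, and the error is uniform on $Y\times\{v\ge\delta\}$. The map $t\mapsto u$ is onto $\mathcal H$, so the change of variable preserves the index.

*Step 2: choosing the move.* By admissibility, $\lambda_{k+1}(Q)>0$ for every $y$ at every balanced state. By compactness, there are $c>0$ and a continuous $\theta:M\to[0,1]$ with two properties:

- $\theta=1$ at balanced states.
- On the support of $\theta$, we have $v>\delta$ and $\min_y\lambda_{k+1}(Q)>c$.

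Also put $\alpha_i=\sigma_i\min\{1,(q\sigma_i-\sqrt2)_+\}$, with $\alpha_i=0$ when $v=0$. This is continuous on $M$.

We construct continuous maps $z_j:Y\to M$, starting from the constant map $z_0$. Given $z_j$, apply Lemma A.2 with $\tau=h^2$ on the compact set $z_j^{-1}(\operatorname{supp}\theta)$ to obtain $e(y)$. Form $z_{j+1}(y)$ by tilting and shrinking $z_j(y)$ with
$$t=h\,\theta(z_j(y))\,e(y),\qquad s_i=h^2\alpha_i(z_j(y)).$$
We set $t=0$ wherever $\theta(z_j(y))=0$. Since $|e|=1$, this makes $t$ continuous on $Y$, and so $z_{j+1}$ is continuous.

*Step 3: termination.* Whenever $v(z_j(y))\ge\delta$, inequality (3) shows that $\Phi$ increases by at least
$$h^2\Big[\frac c2\theta^2+\sum_i\alpha_i\sigma_i(q\sigma_i-\sqrt2)\Big]-O(h^{5/2}).$$
Both terms in the bracket are continuous and nonnegative on the compact set $\{v\ge\delta\}$. The first is positive at balanced states, and the second is positive at all other states in this set. For small fixed $h$, the increase is therefore at least a positive constant independent of $j$ and $y$.

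Since $\Phi$ is bounded, there is a $J$ such that every $y$ has a first time $j(y)\le J$ at which $v\le\delta$. From then on only shrinking occurs, so the mean no longer changes.

Let $b(y)$ be the mean of $z_J(y)$. This is continuous in $y$, and it equals the mean of $z_{j(y)}(y)$. By (2) and $\psi\ge0$,
$$F(y,b(y))\ge\Phi(y,z_{j(y)}(y))-\sqrt{2n\delta}\ge\mathbb E_{z_0}F(y,X)-\psi(v(z_0))-\sqrt{2n\delta}.$$
Taking $\rho$ and then $\delta$ arbitrarily small proves the lemma. ∎

**Proof of Lemma A.4.** We first show that
$$\operatorname{tr}D_i=\sigma_i^2,\qquad|D_i(u_i)|\le2\sigma_i^2\,\mathbb Eu_i^2 .\tag{4}$$
Discard atoms of zero weight. An orthonormal basis $(e_r)$ of the mean-zero functions satisfies $\sum_re_r(a)e_r(a')=\mathbf 1\{a=a'\}/p_{ia}-1$. Distances vanish when $a=a'$, which gives the trace.

For the second claim, choose an atom $x_0$ with $\mathbb E\|X_i-x_0\|^2\le2\sigma_i^2$. The triangle inequality gives
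$$\big|\,\|x-x'\|^2-\|x-x_0\|^2-\|x'-x_0\|^2\big|\le2\|x-x_0\|\,\|x'-x_0\|.$$
As $u_i$ has mean zero, $|D_i(u_i)|\le(\mathbb E|u_i|\,\|X_i-x_0\|)^2$. Cauchy–Schwarz completes (4).

Now suppose $Q$ has index $r\le k$. Let $u^1,\dots,u^r$ be orthonormal eigenvectors for its positive eigenvalues. The diagonal blocks of $H$ vanish, so
$$qv=\operatorname{tr}Q\le\sum_lQ(u^l).$$
Let $G_i=(\mathbb E[u_i^lu_i^{l'}])_{l,l'}$ and $c_i=\operatorname{tr}G_i$. Then $\sum_iG_i=I_r$ and $\sum_ic_i\le k$. We can write
$$\sum_lH(u^l)=\sum_i\mathbb E[FW_i],\qquad W_i=\sum_lu_i^l\sum_{j\ne i}u_j^l .$$
By independence, $\mathbb EW_i^2=\operatorname{tr}(G_i(I_r-G_i))\le c_i$. Conditionally on all indices except $a_i$, the variable $W_i$ has mean zero and $F$ has variance at most $\sigma_i^2$. Hence $\mathbb E[FW_i]\le\sigma_i\sqrt{c_i}$.

Using (4) and $q^2\sigma_i^2\le2$, we obtain
$$qv\le\sum_i\sigma_i\sqrt{c_i}+2q\sum_i\sigma_i^2c_i\le\sqrt{kv}+4k/q .$$
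Thus $x=q\sqrt{v/k}$ satisfies $x^2\le x+4$, which contradicts $x>3$. ∎

**Proof of Lemma A.5.** Note that $k=\eta^7n\le\eta^6v$ and $\sigma_i\le1/2$. Let $S=\{i:\sigma_i\ge\eta\}$. For $i\in S$, put $\xi_i=(X_i-\bar x_i)/\sigma_i$, so that $|\xi_i|\le1/\eta$.

For scalar features, $D_i(u_i)=(\mathbb Eu_iX_i)^2$. On the span of the $\xi_i$, the form $Q$ therefore has matrix
$$\hat Q=\hat H+q\operatorname{diag}(\sigma_i^2),\qquad\hat H_{ij}=\mathbb E[F\xi_i\xi_j]\ \ (i\ne j),\qquad\hat H_{ii}=0 .$$
Suppose $\hat Q$ has index at most $k$. Let $P$ be the orthogonal projection onto its positive eigenspace, and put $c_i=P_{ii}=\sum_jP_{ij}^2$. Then $\sum_ic_i\le k$. The inequality $\operatorname{tr}((I-P)\hat Q)\le0$ reads
$$q\sum_{i\in S}\sigma_i^2(1-c_i)\le\sum_{i\ne j}P_{ij}\hat H_{ij}.\tag{5}$$
The left side is at least $q(v-\eta^2n-k/4)\ge q(1-2\eta)v$.

To bound the right side, take $T\subset S\setminus\{i\}$ and let $R=\sum_{j\in T}P_{ij}\xi_j$. Conditioning on all indices except $a_i$ gives
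$$\Big|\sum_{j\in T}P_{ij}\hat H_{ij}\Big|=|\mathbb E[F\xi_iR]|\le\sigma_i\,\mathbb E|R|,\qquad\mathbb ER^2\le c_i .\tag{6}$$

Let $L=\{i\in S:c_i>\eta^4\}$. By (6) and symmetry, the terms of (5) with an index in $L$ contribute at most
$$2\sum_{i\in L}\sigma_i\sqrt{c_i}\le k/\eta^2\le\eta\sqrt{kv}.$$

For $i\in S\setminus L$, take $T=S\setminus(L\cup\{i\})$. Each summand of $R$ is bounded in absolute value by $\sqrt{c_ic_j}/\eta\le\eta\sqrt{c_i}$. By (1), $\mathbb E|R|\le(\sqrt{2/\pi}+\eta)\sqrt{c_i}$. By (6) and Cauchy–Schwarz, the remaining terms contribute at most $(\sqrt{2/\pi}+\eta)\sqrt{kv}$.

Inequality (5) now gives $q(1-2\eta)v\le(\sqrt{2/\pi}+2\eta)\sqrt{kv}$, which contradicts $q>\gamma\sqrt{k/v}$. Hence $\hat Q$, and therefore $Q$, has index at least $k+1$. ∎
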